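# The Effective Delay of a Heterogeneous Network Is a Geometric Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-agent stochastic convex optimization with proximity constraints that depend on the observations of both endpoints of an edge. No agent can evaluate such a constraint from its own data, so observations must be transmitted, and agent $i$ needs up to $\tau_i$ time slots per transmission. The known guarantee for this problem is stated in terms of the largest delay. We ask which function of the delays actually limits the accuracy. Let $\tau_1\ge\tau_2$ be the two largest delays, and let the agents' observations be independent. We give a saddle point method whose expected sub-optimality and constraint violation after $T$ slots are $\mathcal O\big(T^{-1/2}+\sqrt{\tau_1\tau_2}\,T^{-1}\log^2(T/\tau_1)\big)$. The bound requires no smoothness and does not depend on the dimension. When the two slowest agents are neighbors, it is optimal up to the logarithm. If their observations may be dependent, the optimal error becomes $\Theta(\sqrt{\tau_2/T})$.

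## I. Introduction

A wireless network may contain a base station that transmits constantly and a sensor that transmits rarely. Such devices also see differently distributed data, so it is reasonable to ask that their decisions be close rather than equal [2]. Bedi, Koppel, and Rajawat [1] formulated this requirement through stochastic proximity constraints and proposed an asynchronous saddle point method. They bound its time-averaged sub-optimality by $\mathcal O(T^{-1/2})$ and its delayed constraint violation by $\mathcal O(T^{-1/4})$, with constants that grow with the largest delay.

Two features of their model motivate this paper. First, the constraint on an edge is a function of the *observations* at both ends. Second, each agent has its own delay, and only its latest message is kept. A slow agent therefore reveals only a small fraction of the data on which the constraints depend. How much accuracy must be lost, and can a fast neighbor make up for a slow one?

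Write $\tau_1\ge\tau_2\ge\cdots$ for the delays. A method that uses only transmitted observations sees $T/\tau_1$ samples from the slowest agent, and cannot improve on $\sqrt{\tau_1/T}$. Sending data to that agent and running an optimal constrained method there [3], [4] gives $\sqrt{\tau_2/T}$. For consensus constraints, which involve no data, communication sliding [5] gives $T^{-1/2}+\tau_1/T$. Gossip methods for pairwise objectives [6] do circulate observations, but they exchange them at every gradient step. Analyses of asynchronous gradient descent that avoid the largest delay [7], [8] do so when all workers sample the same distribution.

The closest result concerns estimation. Gopalan, Meka, Raghavendra, Singhal, and Wigderson [9] showed that two parties can estimate the mean of one fixed function of their independent variables to accuracy $1/m$ by exchanging $\mathcal O(m)$ samples. They also proved a lower bound on the product of the amounts that the two parties send. Their estimator does not by itself settle the optimization problem. Used in a subgradient method, it permits at most $T/\tau_1$ steps, which again gives $\sqrt{\tau_1/T}$. Reusing its samples makes the function being averaged depend on those samples, and the variance bound no longer applies.

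Our main contribution is to show that nonsmooth constrained optimization, in any dimension, costs only a logarithmic factor more than estimating one such mean. The effective delay is $\sqrt{\tau_1\tau_2}$. For example, if $\tau_1=T^{2/3}$ and $\tau_2=T^{1/3}$, the best of the bounds above is $T^{-1/3}$, even for consensus constraints. Ours is $T^{-1/2}\log^2T$, nearly the rate of a network without delays.

Section II states the problem and Section III develops the method. Section IV gives its convergence rate, and Section V gives the lower bounds. Section VI concludes. Proofs are in the appendices.

## II. Multi-Agent Optimization with Unequal Delays

Let $\mathcal G=(V,\mathcal E)$ be a network of $N\ge2$ agents. Agent $i$ chooses $x^i$ in a compact convex set $\mathcal X\subset\mathbb R^p$ and observes $\theta^i_t$ in slot $t$. The vectors $\theta_t=(\theta^1_t,\dots,\theta^N_t)$ are i.i.d. copies of a random vector $\theta$. The law of $\theta$ is unknown, and the functions below are known to all agents. The problem of [1] is

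$$
x^*\in\arg\min_{x\in\mathcal X^N}F(x):=\sum_{i\in V}\mathbb E_\theta f^i(x^i,\theta^i)
\quad\text{s.t.}\quad
\mathbb E_\theta h^{ij}(x^i,x^j,\theta^i,\theta^j)\le\gamma_{ij},\ \ (i,j)\in\mathcal E. \tag{1}
$$

Throughout, $\mathbb E_\theta$ integrates over $\theta$ with everything else held fixed, and $\mathbb E$ is the total expectation.

We call each $e\in V\cup\mathcal E$ a *component*. Set $g_e=f^i$ for $e=i$ and $g_e=h^{ij}-\gamma_{ij}$ for $e=(i,j)$. Let $x_e$ and $\theta_e$ collect the decisions and observations of the agents in $e$, and put $\bar g_e(x)=\mathbb E_\theta g_e(x_e,\theta_e)$. We measure the decision held after $T$ slots by

$$
\operatorname{Err}(x)=[F(x)-F(x^*)]_++\sum_{e\in\mathcal E}[\bar g_e(x)]_+ . \tag{2}
$$

Unlike the delayed violation in [1], this evaluates all constraints at a single point.

Agents communicate by *packets*. A packet holds one observation and $p$ numbers, and is heard by all neighbors of the sender. Agent $i$ sends one packet at a time, and each takes at most $\tau_i$ slots. This is what a delay bound guarantees when newer messages overwrite older ones. Agents may store observations, and local computation is not charged.

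**Remark 1.** Reference [1] also allows constraints on entire neighborhoods. Our upper bound covers these, with the same proof, if $\mathcal G$ stays connected when the slowest agent is removed. That condition lets the other agents relay observations to one another at their own speed. The constants then also depend on the number of constraints.

## III. Multiscale Saddle Point Method

Label the agents so that $\tau_1\ge\tau_2\ge\dots\ge\tau_N$. The slowest agent coordinates the computation, because it can listen much faster than it can speak.

### A. A bilinear reformulation

As in progressive hedging [10], we give each realization of the data its own copy of the decision. For each component, introduce square-integrable functions $u_e,r_e,y_e$ of $\theta_e$. Here $u_e$ is the copy of $x_e$, the scalar $r_e$ bounds $g_e(u_e,\theta_e)$ from above, and $y_e$ is a multiplier for $u_e=x_e$. Write

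$$
z=(\omega,\psi),\qquad \omega=(x,\lambda),\qquad \psi=(u_e,r_e,y_e)_e,\qquad \|z\|^2=\|\omega\|^2+\mathbb E_\theta\|\psi\|^2 .
$$

Let $\Omega$ be the set of $\omega$ with $x\in\mathcal X^N$, $\lambda_e=1$ for $e\in V$, and $\lambda_e\ge0$ for $e\in\mathcal E$. Let $\mathcal Z$ be the convex set of $z$ such that $\omega\in\Omega$ and, almost surely,

$$
(u_e,r_e)\in\operatorname{epi}_e(\theta_e):=\{(u,r):u\in\mathcal X^{|e|},\ r\ge g_e(u,\theta_e)\}\quad\text{for all }e.
$$

The Lagrangian is now bilinear:

$$
\mathcal L(x,u,r;\lambda,y)=\sum_e\mathbb E_\theta\big[\lambda_er_e+\langle y_e,x_e-u_e\rangle\big].
$$

Its descent-ascent operator $A$ is linear and skew-symmetric. With $y_e^i$ the block of $y_e$ that belongs to agent $i$,

$$
(Az)_\psi=(-y_e,\ \lambda_e,\ u_e-x_e)_e,\qquad
(Az)_\omega=\mathbb E_\theta[Bz],\qquad
Bz:=\Big(\big(\textstyle\sum_{e\ni i}y^i_e\big)_{i},\ (-r_e)_e\Big). \tag{3}
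$$

Only the vector $\mathbb E_\theta[Bz]$ involves the unknown law. If each agent belongs to at most $\Delta$ components, then $\mathbb E_\theta\|Bz\|^2\le\Delta\|z\|^2$.

### B. Estimating means

Fix an integer $n$, which will be about $\tau_1/\tau_2$. To estimate $\mathbb E_\theta\phi$ at precision level $m$, agent 1 uses $m$ *public* observations and every other agent uses $nm$. Each agent also uses $nm^2$ *private* observations, which it never transmits. Let $\hat P_i$ and $\tilde P_i$ be the public and private empirical measures of agent $i$. Let $\hat P=\bigotimes_i\hat P_i$, and let $\hat P_{-i}$ omit factor $i$. Define

$$
\operatorname{Est}_m[\phi]=\int\phi\,d\hat P+\sum_{i\in V}\int\phi\,d\big[(\tilde P_i-\hat P_i)\otimes\hat P_{-i}\big]. \tag{4}
$$

This is the debiasing estimator of [9], written for $N$ agents and unequal sample sizes.

Agent 1 computes the first integral, and agent $i$ computes the $i$-th correction. We apply (4) only to functions $\phi=Bz$, which are sums of functions of the individual $\theta_e$. Terms that do not involve $\theta^i$ contribute nothing to the $i$-th correction. Agent $i$ therefore needs public observations only from its neighbors.

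### C. The iteration

The method runs for $K=2^J$ rounds of $n$ steps each. Round $k$ produces a *snapshot* $\hat z_k$, and $\hat z_0=0$.

For each scale $s=0,\dots,J$, divide the rounds into consecutive blocks of length $2^s$. The *anchor* $w^s_k$ is the average of the snapshots in the scale-$s$ block preceding the one that contains $k$. It is $0$ in the first block. Thus $w^0_k=\hat z_{k-1}$ and $w^J_k=0$, so that

$$
\hat z_{k-1}=\sum_{s<J}v^s_k,\qquad v^s_k:=w^s_k-w^{s+1}_k. \tag{5}
$$

The difference $v^s_k$ is constant on each scale-$s$ block, so its mean needs to be estimated only once per block. Every iterate is pulled toward all the anchors. This keeps the differences, and hence the estimation errors, small.

The pull toward a single anchor comes from variance reduction for saddle point problems [11], [12], and nested reference points were used for smooth nonconvex minimization in [13]. Here all dyadic scales act together, with weights chosen so that each scale uses nearly the same number of transmissions.

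Set $L=(2N-1)\sqrt\Delta$, $\nu=L\sqrt n$, $\eta=1/(8\nu)$, and

$$
c_s=2^{-s}+\frac1{J+1}+\Big(\frac34\Big)^{J-s},\qquad
\beta_s=\frac{\nu c_s}{n2^s},\qquad
m_s=\Big\lceil\frac{12\cdot2^s}{c_s}\Big\rceil. \tag{6}
$$

Let $\beta=\sum_s\beta_s$. In round $k$, a superscript $w$ denotes a coordinate of the combined anchor $\beta^{-1}\sum_s\beta_sw^s_k$.

**Algorithm 1.** Start with $\omega_0=0$ and $\delta_0=0$. For $k=1,\dots,K$:

1. For each $s<J$ at which a block begins, compute $G^s=\operatorname{Est}_{m_s}[Bv^s_k]$. Keep the other $G^s$ unchanged, and let $G_k=\sum_{s<J}G^s$.

2. For $\ell=(k-1)n+1,\dots,kn$, agent 1 computes the projection
$$
\omega_\ell=\mathcal P_\Omega\Big[\frac{\omega_{\ell-1}+\eta\beta\,\omega^w-\eta(G_k+\delta_{\ell-1})}{1+\eta\beta}\Big]. \tag{7}
$$
With $(x,\lambda)=\omega_\ell$, define $\psi_\ell$ at each value of $\theta_e$ by
$$
\begin{aligned}
(u_e,r_e)&=\arg\min_{(u,r)\in\operatorname{epi}_e(\theta_e)}\ \lambda_er-\langle y^w_e,u\rangle+\frac{\|x_e-u\|^2}{2\beta}+\frac\beta2\big\|(u,r)-(u^w_e,r^w_e)\big\|^2,\\
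y_e&=y^w_e+(x_e-u_e)/\beta .
\end{aligned} \tag{8}
$$
Let $z_\ell=(\omega_\ell,\psi_\ell)$. Agent 1 forms a vector $\vartheta_\ell$ from one observation of each agent and sets $\delta_\ell=\big(B(z_\ell-\hat z_{k-1})\big)(\vartheta_\ell)$.

3. Agent 1 picks $\hat z_k$ uniformly at random among the $n$ iterates of the round and announces its $\omega$-part.

Finally, agent 1 announces the $x$-part $\bar x$ of $\bar z=(nK)^{-1}\sum_\ell z_\ell$.

Each estimate and each $\vartheta_\ell$ uses its own observations, whose positions in the streams are fixed in advance. Agents act when the packets they need have arrived. No common clock is required, and the output does not depend on the realized delays.

The functions $\psi_\ell$ are never stored or transmitted. Any agent can evaluate a snapshot at a given $\theta_e$ by running (8) along the announced $\omega$-parts, which takes at most $K$ weighted projections onto an epigraph. This is why step 3 selects a random iterate: describing the average of the round would require announcing all $n$ of them.

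## IV. Convergence in Expectation

We use the following conditions.

**Assumption 1** (Network). $\mathcal G$ is symmetric and connected.

**Assumption 2** (Multipliers). Problem (1) has a solution $x^*$, and there is $\lambda^*\ge0$ such that $F(x)+\sum_{e\in\mathcal E}\lambda^*_e\bar g_e(x)\ge F(x^*)$ on $\mathcal X^N$.

**Assumption 3** (Convexity and moments). $\mathcal X$ lies in the ball of radius $R$ about the origin. Each $g_e$ is convex and continuous in $x_e$, is measurable in $\theta_e$, and has a measurable subgradient $\nabla g_e$. For all $x\in\mathcal X^N$, $\mathbb E_\theta g_e^2\le\sigma^2$ and $\mathbb E_\theta\|\nabla g_e\|^2\le\sigma^2$.

**Assumption 4** (Delays). A packet of agent $i$ takes at most $\tau_i$ slots, where $\tau_1\ge\dots\ge\tau_N\ge1$ are integers.

**Assumption 5** (Independence). $\theta^1,\dots,\theta^N$ are independent.

Assumptions 1–3 correspond to those of [1], except that we also bound the second moment of the losses. Assumption 5 describes the independent, non-identically distributed streams that motivate [1]. Put $\lambda^*_e=0$ for $e\in V$, and define

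$$
D^2=NR^2+\sum_e\big[\,|e|R^2+\sigma^2+(1+\sigma^2)(1+\lambda_e^*)^2\big].
$$

The algorithm does not need to know $D$, $\sigma$, or $\lambda^*$. The first lemma shows that the bilinear problem controls the original error.

**Lemma 1.** *Under Assumptions 2 and 3, for every $\bar z\in\mathcal Z$ there is $z\in\mathcal Z$ with $\|z\|\le D$ and $\operatorname{Err}(\bar x)\le\langle Az,\bar z\rangle$.*

*Proof.* See Appendix A.

The second shows that the accuracy of (4) is set by the product $m\cdot nm$ of the public sample sizes.

**Lemma 2.** *Under Assumption 5, for every fixed square-integrable vector function $\phi$, the estimate $\operatorname{Est}_m[\phi]$ is unbiased and has mean squared error at most $(2N-1)^2\,\mathbb E_\theta\|\phi\|^2/(nm^2)$.*

*Proof.* See Appendix A.

The third lemma is the main step. An estimation error at scale $s$ persists for $n2^s$ steps, and the iterates depend on it throughout. We show that the negative terms contributed by the anchors absorb all these errors.

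**Lemma 3.** *Under Assumptions 2, 3, and 5, the output of Algorithm 1 satisfies*

$$
\mathbb E\operatorname{Err}(\bar x)\le\frac{160\,LD^2}{K\sqrt n}. \tag{9}
$$

*If $J=0$ and $\vartheta_\ell=\theta_\ell$, Assumption 5 is not needed.*

*Proof.* See Appendix B.

Up to logarithms, agent 1 sends $K$ packets and the others send $nK$. The denominator in (9) is the geometric mean of these counts, which leads to our main result.

**Theorem 1.** *There is a constant $C$, depending only on $N$, such that the following holds for $T\ge C\tau_1$. Under Assumptions 1–5, Algorithm 1 with $n=\lfloor\tau_1/\tau_2\rfloor$ and a suitable $J$ finishes within $T$ slots, and*

$$
\mathbb E\operatorname{Err}(\bar x)\le CD^2\left(\frac1{\sqrt T}+\frac{\sqrt{\tau_1\tau_2}}{T}\log^2\frac T{\tau_1}\right). \tag{10}
$$

*Under Assumptions 1–4 alone, Algorithm 1 with $J=0$, $\vartheta_\ell=\theta_\ell$, and a suitable $n$ finishes within $T$ slots, and $\mathbb E\operatorname{Err}(\bar x)\le CD^2\sqrt{\tau_2/T}$.*

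*Proof.* See Appendix C.

Delays thus leave the rate $T^{-1/2}$ intact whenever $\tau_1\tau_2\le T/\log^4T$. With equal delays, accuracy $\epsilon$ requires $\mathcal O(\epsilon^{-2})$ observations per agent, of which only $\mathcal O(\epsilon^{-1}\log^2(1/\epsilon))$ are transmitted. In that case $n=1$, and each update involves only an agent and its neighbors, so no coordinator is needed.

The second statement of the theorem is the centralized benchmark from Section I. We include it because it turns out to be optimal for dependent data.

## V. Optimality of the Geometric Mean

Fix any network and any edge $(i,j)$. Let $\mathcal X=[-1,1]$, let the observations be strings in $\{0,1\}^q$, and let $\chi(a,b)=(-1)^{\langle a,b\rangle}$. Consider

$$
f^i=-x^i,\qquad f^j=x^j,\qquad g_{(i,j)}=x^i-x^j-\chi(\theta^i,\theta^j), \tag{11}
$$

with all other components zero and all other observations constant. Assumptions 2 and 3 hold with $R=1$, $\sigma=3$, and multiplier $1$. Moreover,

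$$
\operatorname{Err}(x)=|x^i-x^j-\mu|,\qquad \mu=\mathbb E_\theta\chi(\theta^i,\theta^j).
$$

Let each agent $k$ transmit in slots $\tau_k,2\tau_k,\dots$. A packet may be *any* string of $2q$ bits, so agents are free to encode their data.

**Theorem 2.** *Let $T\ge\max(\tau_i,\tau_j)$ and $q\ge40\log_2(240T)$. For every randomized algorithm that runs for $T$ slots on (11):*

*(a) some law with independent $\theta^i,\theta^j$ gives*
$$
\mathbb E\operatorname{Err}\ge\max\Big\{\frac1{8\sqrt T},\ \frac{\sqrt{\tau_i\tau_j}}{2400\,T}\Big\};
$$

*(b) some joint law of $(\theta^i,\theta^j)$ gives*
$$
\mathbb E\operatorname{Err}\ge\frac1{220}\sqrt{\frac{\min(\tau_i,\tau_j)}T}.
$$

*Proof.* See Appendix D.

The delay term in (a) is essentially the product bound of [9, Theorem 5.2]. Part (b) is a version, for long observations, of the quadratic cost of estimating a correlation [14]. We give one short proof of both that also allows each agent's output to depend on its private data.

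Suppose that agents 1 and 2 are neighbors. By Theorems 1 and 2, the optimal error for independent data is $T^{-1/2}+\sqrt{\tau_1\tau_2}/T$, up to the logarithm in (10). For dependent data it is $\sqrt{\tau_2/T}$, up to constants.

**Remark 2.** Theorem 1 is stated in exact arithmetic, but it does not hide observations in the digits of real numbers. All updates are Lipschitz in the transmitted numbers, uniformly in the data. These numbers have second moments bounded in terms of $T,N,R,\sigma$. Hence a finite word length, independent of the observation space, changes the expected error by at most $1/T$. Theorem 2 applies to that implementation once $q$ exceeds the word length.

## VI. Conclusion

When proximity constraints depend on the data of both neighbors, a delay limits how much of that data can be shared. For independent observations, the resulting loss is governed by the geometric mean of the two largest delays. This holds for nonsmooth convex problems in any dimension. For dependent observations, sending data to the slowest agent is already optimal in the worst case.

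We do not know whether the logarithm in (10) is necessary, or what the exact rate is when the two slowest agents are not neighbors. Our method also does more local work than that of [1]: it uses polynomially many epigraph projections in place of single gradient steps.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* By (3),

$$
\langle Az,\bar z\rangle=\mathcal L(\bar x,\bar u,\bar r;\lambda,y)-\mathcal L(x,u,r;\bar\lambda,\bar y).
$$

Choose $x=x^*$, $u_e=x^*_e$, and $r_e=g_e(x_e^*,\theta_e)$. For $e\in\mathcal E$, choose $\lambda_e=(1+\lambda_e^*)\mathbf 1\{\bar g_e(\bar x)>0\}$. For all $e$, choose $y_e=\lambda_e\nabla g_e(\bar x_e,\theta_e)$. Then $z\in\mathcal Z$ and $\|z\|\le D$.

Since $x^*$ is feasible, $\mathcal L(x,u,r;\bar\lambda,\bar y)\le F(x^*)$. By convexity,

$$
\lambda_e\bar r_e\ge\lambda_eg_e(\bar u_e,\theta_e)\ge\lambda_eg_e(\bar x_e,\theta_e)+\langle y_e,\bar u_e-\bar x_e\rangle .
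$$

Therefore

$$
\langle Az,\bar z\rangle\ge\Big(F(\bar x)-F(x^*)+\sum_{e\in\mathcal E}\lambda_e^*[\bar g_e(\bar x)]_+\Big)+\sum_{e\in\mathcal E}[\bar g_e(\bar x)]_+ .
$$

The term in parentheses is at least $F(\bar x)-F(x^*)$, and it is nonnegative by Assumption 2. ∎

*Lemma 2.* Use the Hoeffding decomposition $\phi=\sum_{I\subseteq V}\phi_I$ [15]. Here $\phi_I$ depends only on the coordinates in $I$ and has mean zero in each of them, $\phi_\emptyset=\mathbb E_\theta\phi$, and $\sum_I\mathbb E_\theta\|\phi_I\|^2=\mathbb E_\theta\|\phi\|^2$.

Let $P'$ be a product of independent empirical measures of sizes $k_i$. The integrals $\int\phi_I\,dP'$ with $I\neq\emptyset$ are centered and mutually orthogonal. Their second moments are $\mathbb E_\theta\|\phi_I\|^2/\prod_{i\in I}k_i$.

Rewrite (4) as

$$
\sum_i\int\phi\,d(\tilde P_i\otimes\hat P_{-i})-(N-1)\int\phi\,d\hat P .
$$

The constant terms add up to $\mathbb E_\theta\phi$. Each term $\int\phi_{\{i\}}\,d\hat P_i$ appears $N-1$ times in the sum and cancels. Every remaining term involves a private sample, or the public samples of at least two agents. In both cases $\prod_{i\in I}k_i\ge nm^2$. What remains of each integral therefore has second moment at most $\mathbb E_\theta\|\phi\|^2/(nm^2)$. The triangle inequality in $L^2$, with total weight $2N-1$, finishes the proof. ∎

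## Appendix B: Proof of Lemma 3

From (6),

$$
c_0\ge1,\qquad c_s\le3,\qquad \sum_sc_s\le7,\qquad \beta_s\le4\beta_{s+1},\qquad n\beta\le6\nu. \tag{12}
$$

The minimization in (8) projects a linear function of its inputs onto a closed convex set, in a fixed weighted norm. That set contains the square-integrable point $(x_e^*,g_e(x_e^*,\theta_e))$. By induction, all iterates have finite second moments.

For a step $\ell$, write $k$ for its round, and put $w^s_\ell=w^s_k$ and $v^s_\ell=v^s_k$. Define

$$
Q_s=\beta_s\sum_\ell\|z_\ell-w^s_\ell\|^2,\qquad Q=\sum_{s=0}^JQ_s .
$$

Since $\beta_0\ge\nu/n$,

$$
\sum_\ell\|z_\ell-\hat z_{k-1}\|^2\le nQ/\nu. \tag{13}
$$

**Step 1: the errors are controlled by $Q$.** Let

$$
\zeta_\ell=\delta_\ell-\mathbb E_\theta[B(z_\ell-\hat z_{k-1})],\qquad
\varepsilon^s_\ell=G^s-\mathbb E_\theta[Bv^s_\ell]\quad(s<J),
$$

where $G^s$ is the estimate in use at step $\ell$. Each $\zeta_\ell$ is centered given the history before $\vartheta_\ell$ is used, and that history determines $z_\ell$. By (13) and $\Delta n\le\nu^2$,

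$$
\mathbb E\sum_\ell\|\zeta_\ell\|^2\le\mathbb E\sum_\ell\|\delta_\ell\|^2\le\nu\,\mathbb EQ. \tag{14}
$$

The error $\varepsilon^s_\ell$ is constant on each scale-$s$ block. It is centered given the history before it is computed, and that history determines $w^s_\ell$ and $v^s_\ell$. Lemma 2 and (6) give

$$
\mathbb E\|\varepsilon^s_\ell\|^2\le\frac{L^2}{nm_s^2}\,\mathbb E\|v^s_\ell\|^2\le\frac{\beta_s^2}{144}\,\mathbb E\|v^s_\ell\|^2 .
$$

Writing $v^s_\ell=(w^s_\ell-z_\ell)+(z_\ell-w^{s+1}_\ell)$ and using (12), we get $\beta_s\sum_\ell\|v^s_\ell\|^2\le2Q_s+8Q_{s+1}$. Hence

$$
H:=\sum_{\ell}\sum_{s<J}\frac{\|\varepsilon^s_\ell\|^2}{\beta_s}
\qquad\text{satisfies}\qquad
\mathbb EH\le\frac{10}{144}\,\mathbb EQ\le\frac1{14}\,\mathbb EQ. \tag{15}
$$

This is the only use of Assumption 5, and $H=0$ when $J=0$.

**Step 2: decomposition of the gap.** Fix any $z=(\omega,\psi)\in\mathcal Z$. At the minimizer in (8), the gradient of the objective is

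$$
\big(-y_e+\beta(u_e-u_e^w),\ \lambda_e+\beta(r_e-r_e^w)\big),
$$

and also $u_e-x_e+\beta(y_e-y^w_e)=0$. Integrate the resulting optimality condition over $\theta$ and add the optimality condition of (7):

$$
\begin{aligned}
&\langle G_k+\delta_{\ell-1},\omega_\ell-\omega\rangle+\langle(Az_\ell)_\psi,\psi_\ell-\psi\rangle\\
&\qquad\le\sum_s\beta_s\langle w^s_\ell-z_\ell,z_\ell-z\rangle+\eta^{-1}\langle\omega_{\ell-1}-\omega_\ell,\omega_\ell-\omega\rangle .
\end{aligned}
$$

By (5), $(Az_\ell)_\omega=G_k+\delta_\ell-\zeta_\ell-\sum_s\varepsilon^s_\ell$. By skew-symmetry, $\langle Az_\ell,z_\ell-z\rangle=\langle Az,z_\ell\rangle$. Summing over $\ell$ gives

$$
nK\langle Az,\bar z\rangle\le I_1+I_2+I_3, \tag{16}
$$

where

$$
\begin{aligned}
I_1&=\sum_{\ell,s}\beta_s\langle w^s_\ell-z_\ell,z_\ell-z\rangle,\\
I_2&=\sum_\ell\big\langle\delta_\ell-\delta_{\ell-1}+\eta^{-1}(\omega_{\ell-1}-\omega_\ell),\ \omega_\ell-\omega\big\rangle,\\
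I_3&=-\sum_\ell\Big\langle\zeta_\ell+\sum_s\varepsilon^s_\ell,\ \omega_\ell-\omega\Big\rangle .
\end{aligned}
$$

We bound each term by a multiple of $\nu\|z\|^2$ plus a random variable that does not depend on $z$. This matters because the comparator in Lemma 1 is random.

**Step 3: the anchors.** The identity $2\langle w-z',z'-z\rangle=\|z-w\|^2-\|z-z'\|^2-\|z'-w\|^2$ gives

$$
I_1=\sum_s\frac{\beta_s}2\sum_\ell\big(\|z-w^s_\ell\|^2-\|z-z_\ell\|^2\big)-\frac Q2 .
$$

Jensen's inequality on each block gives

$$
\sum_\ell\|z-w^s_\ell\|^2\le n2^s\|z\|^2+n\sum_{k=1}^K\|z-\hat z_k\|^2 .
$$

Let $\operatorname{av}_k$ denote the average over the steps of round $k$, and set

$$
S=\sum_k(\hat z_k-\operatorname{av}_kz_\ell),\qquad
S_0=\sum_k\big(\|\hat z_k\|^2-\operatorname{av}_k\|z_\ell\|^2\big).
$$

Then $n\sum_k\|z-\hat z_k\|^2-\sum_\ell\|z-z_\ell\|^2=n(S_0-2\langle z,S\rangle)$. By (12),

$$
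I_1\le\frac72\nu\|z\|^2+6\nu\|z\|\|S\|+\frac{n\beta}2S_0-\frac Q2 .
$$

The snapshots are chosen uniformly, so $S$ and $S_0$ are sums of martingale differences. Thus $\mathbb ES_0=0$. The $k$-th term of $S$ has conditional second moment at most $\operatorname{av}_k\|z_\ell-\hat z_{k-1}\|^2$, so (13) gives $\mathbb E\|S\|^2\le\mathbb EQ/\nu$. Since $6\|z\|\|S\|\le144\|z\|^2+\|S\|^2/16$,

$$
I_1\le148\nu\|z\|^2+\Xi_1,\qquad \mathbb E\Xi_1\le-\tfrac7{16}\mathbb EQ. \tag{17}
$$

**Step 4: the inner steps.** Summation by parts and the same identity give

$$
\begin{aligned}
I_2={}&\langle\delta_{nK},\omega_{nK}-\omega\rangle+\sum_\ell\langle\delta_{\ell-1},\omega_{\ell-1}-\omega_\ell\rangle\\
&+\frac1{2\eta}\Big(\|\omega\|^2-\|\omega_{nK}-\omega\|^2-\sum_\ell\|\omega_\ell-\omega_{\ell-1}\|^2\Big).
\end{aligned}
$$

By Young's inequality, $I_2\le\|\omega\|^2/(2\eta)+(\eta/2)\sum_\ell\|\delta_\ell\|^2$. With (14) and $\eta=1/(8\nu)$,

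$$
I_2\le4\nu\|z\|^2+\Xi_2,\qquad \mathbb E\Xi_2\le\tfrac1{16}\mathbb EQ. \tag{18}
$$

**Step 5: the estimation errors.** Let $Y=\sum_\ell(\zeta_\ell+\sum_s\varepsilon^s_\ell)$. Then

$$
I_3=\langle Y,\omega\rangle-\sum_\ell\langle\zeta_\ell,\omega_\ell\rangle-\sum_{\ell,s}\langle\varepsilon^s_\ell,(w^s_\ell)_\omega\rangle-\sum_{\ell,s}\langle\varepsilon^s_\ell,(z_\ell-w^s_\ell)_\omega\rangle .
$$

The two middle terms have mean zero by Step 1. By Young's inequality, the last term is at most $Q/4+H$, and the first is at most $8\nu\|z\|^2+\|Y\|^2/(32\nu)$.

The distinct errors in $Y$, taken in the order in which they are generated, are martingale differences. An error at scale $s$ is repeated $n2^s\le3\nu/\beta_s$ times. Hence

$$
\mathbb E\|Y\|^2=\mathbb E\sum_\ell\|\zeta_\ell\|^2+\sum_sn2^s\,\mathbb E\sum_\ell\|\varepsilon^s_\ell\|^2\le\nu\,\mathbb EQ+3\nu\,\mathbb EH .
$$

Together with (15), this gives

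$$
I_3\le8\nu\|z\|^2+\Xi_3,\qquad
\mathbb E\Xi_3\le\tfrac9{32}\mathbb EQ+\tfrac{35}{32}\mathbb EH\le\tfrac38\mathbb EQ. \tag{19}
$$

**Step 6: conclusion.** Let $\Xi=\Xi_1+\Xi_2+\Xi_3$. By (16)–(19), on every sample path and for all $z\in\mathcal Z$,

$$
nK\langle Az,\bar z\rangle\le160\nu\|z\|^2+\Xi,\qquad\text{and}\qquad\mathbb E\Xi\le0 .
$$

Since $\bar z\in\mathcal Z$, Lemma 1 gives $nK\operatorname{Err}(\bar x)\le160\nu D^2+\Xi$. Taking expectations and using $\nu=L\sqrt n$ proves (9). ∎

## Appendix C: Proof of Theorem 1

Scale $s$ is estimated $K/2^s$ times. Since $c_s\le3$, we have $m_s\le15\cdot2^s/c_s$. The bounds $c_s\ge1/(J+1)$ and $c_s\ge(3/4)^{J-s}$ give, respectively,

$$
\sum_{s<J}\frac K{2^s}m_s\le15KJ(J+1),\qquad
\sum_{s<J}\frac K{2^s}m_s^2\le225K^2\sum_{d\ge1}\Big(\frac89\Big)^d=1800K^2 .
$$

Each agent therefore uses at most $4000nK^2$ observations.

Route packets along a spanning tree rooted at agent 1. That agent sends only its public observations, the $K$ announcements, and the output. It never relays a packet. Its total is $\mathcal O(K(J+1)^2)$ packets. The other agents send or relay public observations, the entries of the $\vartheta_\ell$, the corrections for at most $2K$ estimates, and the announcements. Their total is $\mathcal O(nK(J+1)^2)$ packets. The constants depend only on $N$, because a vector of the size of $\omega$ fits in $\mathcal O(N^2)$ packets.

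List all packets in a fixed order compatible with the algorithm, and let each agent send its packets in that order as soon as it can. By induction, each packet arrives no later than slot $4000nK^2$ plus the total delay of that packet and its predecessors. The running time is thus at most

$$
C_0\big[nK^2+(\tau_1+n\tau_2)K(J+1)^2\big] \tag{20}
$$

for some $C_0=C_0(N)\ge1$. Assume $T\ge4C_0\tau_1$.

For the first statement, $n=\lfloor\tau_1/\tau_2\rfloor\ge\tau_1/(2\tau_2)$, and (20) is at most

$$
t(J):=C_0\big[n4^J+2\tau_12^J(J+1)^2\big].
$$

We have $t(0)\le T$ and $t(J+1)\le8t(J)$. Take the largest $J$ with $t(J)\le T$. Then $J+1\le\log_2(T/\tau_1)$ and $t(J)>T/8$. Consequently,

$$
nK^2\ge\frac T{16C_0}\qquad\text{or}\qquad K\ge\frac T{32C_0\tau_1\log_2^2(T/\tau_1)} .
$$

In either case, (9) implies (10).

For the second statement, take $J=0$ and $n=\lfloor T/(4C_0\tau_2)\rfloor\ge1$. Then (20) is at most $T$, and (9) gives the claim. ∎

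## Appendix D: Proof of Theorem 2

**The statistical term.** Let $\theta^j$ be the first unit vector. Let only the first bit of $\theta^i$ be random, with $\mu=\pm1/(4\sqrt T)$. The two laws of $T$ observations have relative entropy at most $3T\mu^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/2$. Under one of them, $\mathbb E|x^i-x^j-\mu|\ge|\mu|/2=1/(8\sqrt T)$.

**The hard laws.** Let $M_i=\lfloor T/\tau_i\rfloor$ and $M_j=\lfloor T/\tau_j\rfloor$. Draw lists $a=(a_1,\dots,a_{n_i})$ and $b=(b_1,\dots,b_{n_j})$ of independent uniform $q$-bit strings. Given the lists, let $(\theta^i,\theta^j)=(a_k,b_l)$, where $(k,l)$ is uniform on a set $\Gamma$ chosen as follows.

- For (a), take $n_i=120M_i$, $n_j=120M_j$, and let $\Gamma$ contain all pairs. The observations are then independent given the lists.
- For (b), take $n_i=n_j=120\max(M_i,M_j)$, and let $\Gamma$ be the diagonal.

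Both delay terms follow once we show, on average over the lists, that

$$
\mathbb E\operatorname{Err}\ge\frac1{20\sqrt{|\Gamma|}}. \tag{21}
$$

Condition on the sampled indices and on the random seeds of the algorithm. What remains is a deterministic protocol in which agent $i$ holds $a$ and agent $j$ holds $b$. Their packets determine the behavior of all other agents. The inputs that produce a given transcript form a rectangle $U\times U'$. On that rectangle, $x^i$ depends only on $a$, and $x^j$ depends only on $b$.

**Partitioning the rectangles.** We use the density-restoring partition of [16]. Start with $W=U$. Choose a maximal index set $I$ for which some value $\alpha$ satisfies

$$
|\{a\in W:a_I=\alpha\}|\ge2^{-0.9q|I|}|W| .
$$

The empty set always satisfies this inequality. Remove these lists from $W$ as one part, and repeat until $W$ is empty.

Within a part, the entries in $I$ are fixed, and we call the others *free*. By maximality, any $d$ free entries take any given value with probability at most $2^{-0.9qd}$ under the uniform law on the part.

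Call a part *bad* if $|I|>n_i/4$. A part has at most $2^{q(n_i-|I|)}$ elements. When the first bad part is removed, therefore,

$$
|W|\le2^{qn_i-0.1q|I|}\le2^{qn_i-qn_i/40},
$$

and all bad parts lie in this $W$. For fixed $b$, at most $2^{2qM_i}$ transcripts can occur. The probability that $a$ lies in a bad part of its rectangle is thus at most $2^{2qM_i-qn_i/40}\le1/4$.

Partition $U'$ in the same way. With probability at least $1/2$, the pair $(a,b)$ lies in a product of two parts that are not bad. Condition on such a product. Then $a$ and $b$ are independent and uniform on their parts, and at least $|\Gamma|/2$ pairs in $\Gamma$ have both entries free.

**Anti-concentration.** Let

$$
\Phi(a,b)=\sum_{(k,l)\in\Gamma}\chi(a_k,b_l)-|\Gamma|(x^i-x^j),
$$

so that $|\Phi|=|\Gamma|\operatorname{Err}$. Draw independent copies $a',b'$ from the same parts, and set

$$
Z=\Phi(a,b)-\Phi(a,b')-\Phi(a',b)+\Phi(a',b').
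$$

The outputs cancel in $Z$, as do all terms with a fixed entry. Thus $Z$ is a signed sum of $d$ values of $\chi$, where $2|\Gamma|\le d\le4|\Gamma|$. These values are indexed by distinct pairs of free entries of the doubled lists $(a,a')$ and $(b,b')$.

A product of between one and four distinct such values has the form $(-1)^{\xi^\top M\xi'}$. Here $\xi$ and $\xi'$ are independent, each consists of at most four free entries, and $M$ has rank at least $q$ over $\mathbb F_2$. The densities of $\xi$ and $\xi'$ with respect to the uniform laws are at most $2^{0.4q}$, so their $L^2$ norms are at most $2^{0.2q}$. By Parseval's identity, the kernel $(-1)^{\xi^\top M\xi'}$ has operator norm $2^{-\operatorname{rank}(M)/2}\le2^{-q/2}$ between the uniform $L^2$ spaces. The mean of the product therefore has absolute value at most $2^{-0.1q}$. By the choice of $q$, this is at most $d^{-2}$.

Expanding the powers of $Z$ gives

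$$
\mathbb EZ^2\ge d-1\ge\tfrac34d,\qquad \mathbb EZ^4\le3d^2+d^4\cdot d^{-2}=4d^2 .
$$

By Hölder's inequality,

$$
4\,\mathbb E|\Phi|\ge\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge0.32\sqrt d\ge0.4\sqrt{|\Gamma|}.
$$

The conditional expected error is thus at least $1/(10\sqrt{|\Gamma|})$ on an event of probability at least $1/2$. This proves (21). ∎
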